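\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ccF}{\mathscr{F}}
\newcommand{\ccJ}{\mathscr{J}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\tE}{\tilde{\mathsf{E}}}
\newcommand{\tP}{\tilde{\mathsf{P}}}
\newcommand{\TS}{\mathcal{S}}
\newcommand{\sm}{\mathsf{m}}

\title{A critical window length for max-min detection of changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moustakides showed that a Shewhart test maximizes the probability of immediate detection of a change, in the worst case over all zero modified geometric priors, subject to a constraint on the average false alarm period. We examine how far this result extends when detection is accepted within a window of geometric length with mean $1/(1-c)$. We consider i.i.d.\ observations whose likelihood ratio $\ell$ has a positive continuous density and satisfies a moment condition, and all sufficiently large false alarm periods. If $c^2\Exp_\infty[\ell^2]\le1$, the exact and unique optimum is a discounted Shiryaev--Roberts test with a head start. This condition is sharp, in the sense that Gaussian counterexamples come arbitrarily close to it. When the prior has no mass before the start of sampling, the same quantity decides the matter in every model of our class: below 1 a test of this form is exactly optimum, and above 1 none is.
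\end{abstract}

\section{Introduction}
Let $\{\xi_t\}_{t>0}$ be independent observations, with pdf $f_\infty$ for $t\le\tau$ and pdf $f_0$ for $t>\tau$, and let $\ell_t=f_0(\xi_t)/f_\infty(\xi_t)$. We write $\Pro_t,\Exp_t$ for probability and expectation when $\tau=t$, so that $\Pro_\infty$ describes the absence of a change. A detection rule is a stopping time $T\ge0$ of the filtration $\{\ccF_t\}$ of the observations, where $\ccF_0$ carries an independent randomization. False alarms are controlled by requiring $\Exp_\infty[T]\ge\gamma$. The changetime has the zero modified geometric prior
$$
\Pro(\tau\le-1)=\pi,\qquad \Pro(\tau=t)=(1-\pi)p(1-p)^t,\quad t\ge0,
$$
whose parameters $\pi\in[0,1]$ and $p\in(0,1]$ are \emph{unknown}.

Moustakides \cite[Theorem 2.2]{M} maximized the worst case, over $(\pi,p)$, of the probability $\Pro(T=(\tau+1)^+\,|\,T>\tau)$ of immediate detection. The optimum is a Shewhart test, which compares $\ell_t$ with a constant, preceded by a randomization at time 0. The least favorable prior is the degenerate uniform, reached as $p\to0$ with $\pi/p$ convergent. We ask how much delay can be tolerated before a solution of this kind ceases to exist.

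\subsection{Detection within a random window}
Fix $c\in(0,1)$ and let $M$ be an unobserved window length, independent of everything else, with $\Pro(M>k)=c^k$ for $k\ge0$. Detection is successful if $0\le T-(\tau+1)^+<M$. Equivalently, the change lasts for $M$ time instants and must be caught while present. With $c^\infty=0$, the conditional probability of success is
\begin{equation}
\ccJ(T,\pi,p)=\Exp\big[c^{\,T-(\tau+1)^+}\,\big|\,T>\tau\big],
\label{eq:crit}
\end{equation}
and the criterion of \cite{M} is the case $c=0$. We consider the two measures
$$
\ccJ_1(T)=\inf_{\pi,p}\ccJ(T,\pi,p),\qquad \ccJ_2(T)=\inf_{p}\ccJ(T,0,p),
$$
and the corresponding problems
\begin{equation}
V_i(\gamma)=\sup\big\{\ccJ_i(T):~\Exp_\infty[T]\ge\gamma\big\},\qquad i=1,2.
\label{eq:prob}
\end{equation}
The first uses the priors of \cite{M}. The second applies when it is known that $\tau\ge0$.

Two assumptions are in force throughout.
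\begin{itemize}
\item[(A1)] The laws $f_\infty$ and $f_0$ are equivalent, and under $\Pro_\infty$ the ratio $\ell_1$ has a density that is positive and continuous on $(0,\infty)$.
\item[(A2)] $1<\Exp_\infty[(c\ell_1)^s]<\infty$ for some $s>1$.
\end{itemize}
Given (A1), assumption (A2) holds for every $c$ if all positive moments of $\ell_1$ are finite. The strictly convex function $s\mapsto\Exp_\infty[(c\ell_1)^s]$ equals 1 at $s=0$ and $c$ at $s=1$. Hence there is a unique $\kappa>0$ with
\begin{equation}
\Exp_\infty[(c\ell_1)^{1+\kappa}]=1.
\label{eq:kappa}
\end{equation}
We have $\kappa>1$, $\kappa=1$ or $\kappa<1$ according as $c^2\Exp_\infty[\ell_1^2]$ is smaller than, equal to, or larger than 1. Longer windows give smaller values of $\kappa$.

Our candidates are the discounted Shiryaev--Roberts tests with head start $r\ge0$ and threshold $\nu>0$,
\begin{equation}
R_0=r,\quad R_t=(1+cR_{t-1})\ell_t;\qquad \TS(r,\nu)=\inf\{t>0:R_t\ge\nu\}.
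\label{eq:test}
\end{equation}
For $c=0$ these are the Shewhart tests. We prove that, for all sufficiently large $\gamma$, the value $\kappa=1$ is critical. A test \eqref{eq:test} solves the first problem exactly if $\kappa\ge1$, and the second if $\kappa>1$ (Theorem~\ref{th:pos}). If $\kappa<1$, no such test solves the second problem, and for every $\kappa\in(0,1)$ there are Gaussian models in which none solves the first (Theorem~\ref{th:neg}).

\subsection{Existing optimality results}
The probability maximizing approach is due to Bojdecki \cite{Boj}, and its max-min theory for immediate detection to Pollak and Krieger \cite{PK} and Moustakides \cite{M}. Criterion \eqref{eq:crit} is a form of the exponential penalty of Poor \cite{Poor}, who treated Lorden's formulation and the Bayesian one with a known geometric prior. The idea of multiplying each likelihood ratio by $c$ comes from that work. Tartakovsky et al.\ \cite{TBKN} applied it to geometric windows under a criterion of Lorden's type. For windows of fixed length, Tajer and Heydari \cite{TH} obtain exact optimality for an averaged criterion and asymptotic optimality in the worst case.

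For the average detection delay, Moustakides, Polunchenko and Tartakovsky \cite{MPT} proposed a deterministic head start. Polunchenko and Tartakovsky \cite{PT} derived from it a bound on Pollak's measure, which they showed to be attained in a special model for small $\gamma$. Our bound in Theorem~\ref{th:bound} adapts theirs. Tartakovsky, Pollak and Polunchenko \cite{TPP} chose the head start by equating the limiting delays for early and late changes, and \eqref{eq:rstar} below is the analog of their equation. Banerjee and Moustakides \cite{BM} carried the worst-case formulation of \cite{M} over to the average delay for Brownian motion, and conjectured from numerical evidence that a test with a head start is optimum. We do not treat that setting. Tajer \cite{Taj} characterizes Pollak's minimax value by a linear program whose dual leads to weighted Shiryaev--Roberts statistics. Such statistics also appear in our proof of Theorem~\ref{th:neg}.

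To our knowledge, neither the solution of \eqref{eq:prob} for $c>0$ nor the existence of a critical window has been established before.

\section{The discounted Shiryaev--Roberts test}
For a stopping time $T$, $t\ge0$ and $z\in[0,1]$, define
\begin{gather*}
b_{-1}(T)=\Exp_0[c^T],\qquad b_t(T)=\Exp_t[c^{T-t-1}\ind{T>t}],\\
B_z(T)=\sum_{t\ge0}z^tb_t(T),\qquad N_z(T)=\sum_{t\ge0}z^t\Pro_\infty(T>t).
\end{gather*}
Then $b_t(T)\le\Pro_\infty(T>t)$, $N_1(T)=\Exp_\infty[T]$, and $b_{-1}(T)=cb_0(T)$ when $T>0$. With $z=1-p$,
$$
\ccJ(T,\pi,p)=\frac{\pi b_{-1}(T)+(1-\pi)pB_z(T)}{\pi+(1-\pi)pN_z(T)},
$$
and therefore
\begin{equation}
\ccJ_2(T)=\inf_{0\le z<1}\frac{B_z(T)}{N_z(T)},\qquad \ccJ_1(T)=\min\{b_{-1}(T),\ccJ_2(T)\}.
\label{eq:J}
\end{equation}
If $0<\Exp_\infty[T]<\infty$, we put $v(T)=B_1(T)/N_1(T)$. This is the performance under the degenerate uniform prior, and $\ccJ_2(T)\le v(T)$. The tests \eqref{eq:test} have finite mean, since they stop no later than the first $t$ with $\ell_t\ge\nu$.

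\subsection{Performance for large thresholds}
Let $\Lambda_t=\prod_{n=1}^t c\ell_n$, with $\Lambda_0=1$, and let $\tP$ be the measure under which the observations are i.i.d.\ with pdf $(cf_0/f_\infty)^{1+\kappa}f_\infty$. We need the two random variables
$$
R_\infty=c^{-1}\sum_{t\ge1}\Lambda_t\quad\text{under }\Pro_\infty,\qquad
U=c^{-1}\sum_{t\ge0}\Lambda_t^{-1}\quad\text{under }\tP.
$$
Both have finite moments of every order $s\in(0,1+\kappa)$, because $\Exp_\infty[\Lambda_1^s]<1$ and $\tE[\Lambda_1^{-s}]=\Exp_\infty[\Lambda_1^{1+\kappa-s}]<1$. The law of $R_\infty$ is stationary for the chain $\{R_t\}$ under $\Pro_\infty$. Set
\begin{gather*}
\phi(x)=\tE[(x+U)^\kappa],\qquad \bar\phi=\Exp_\infty[\phi(R_\infty)],\\
\alpha_t(x)=\Exp_\infty[\phi(R_t)\,|\,R_0=x]-\bar\phi,\qquad F_x(z)=\sum_{t\ge0}z^t\alpha_t(x).
\end{gather*}
As we shall see, for large thresholds the probability of catching a change that finds the statistic at $x$ is nearly proportional to $\phi(x)$. Thus $\alpha_t(x)$ measures the advantage of a change at time $t$ over a very late change.

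The function $\phi$ is continuous, strictly increasing and unbounded, and $\phi(0)<\bar\phi$. Hence the equations
\begin{equation}
a_i\,\phi(r_i^*)=\bar\phi,\qquad\text{where } a_1=c,~a_2=1,
\label{eq:rstar}
\end{equation}
have unique solutions, with $r_1^*>r_2^*>0$. The head start $r_2^*$ makes $\alpha_0$ vanish. The next theorem describes its effect at intermediate times, and is the source of the critical value.

\begin{theorem}\label{th:sign}
For every $x>0$ we have $\sum_t|\alpha_t(x)|<\infty$, and each $\alpha_t(x)$ is strictly increasing in $x$. Furthermore:

i) If $\kappa\ge1$, then $\alpha_t(r_2^*)\ge0$ for all $t$. If $\kappa>1$, then $\alpha_1(r_2^*)>0$.

ii) If $\kappa<1$, then $F_{r_2^*}(1)<0$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

In the language of utility theory, $r_2^*$ is the certainty equivalent of $R_\infty$ for the utility $\phi$, which is convex when $\kappa>1$ and concave when $\kappa<1$.

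Information about the limit is not by itself enough for exact optimality. We need $B_z\ge vN_z$ for all $z$, and the two sides coincide at $z=1$. The last part of the following theorem bridges this gap.

\begin{theorem}\label{th:limit}
There is a constant $C>0$ with the following property. Let $x_j\to x>0$ and $\nu_j\to\infty$, and write $\TS_j=\TS(x_j,\nu_j)$, $C_j=C\nu_j^\kappa$. Then:

i) $C_jb_0(\TS_j)\to\phi(x)$ and $C_jv(\TS_j)\to\bar\phi$.

ii) For each $z\in[0,1)$,
$$
\frac{B_z(\TS_j)}{v(\TS_j)N_z(\TS_j)}\to1+\frac{(1-z)F_x(z)}{\bar\phi}.
$$

iii) Let $F_x>0$ on $(0,1]$. Assume either that $\alpha_0(x)>0$, or that $\alpha_1(x)>0$ and $b_0(\TS_j)=v(\TS_j)$ for all $j$. Then $\ccJ_2(\TS_j)=v(\TS_j)$ for all sufficiently large $j$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Selection of the head start}
The two parameters of the test are fixed by the false alarm constraint and by an equalizer condition.

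\begin{theorem}\label{th:bound}
Let $i\in\{1,2\}$. For all sufficiently large $\gamma$ there is a test $\TS_\gamma^i=\TS(r,\nu)$, with $r<\nu$, that satisfies
\begin{equation}
\Exp_\infty[\TS_\gamma^i]=\gamma,\qquad a_i\,b_0(\TS_\gamma^i)=v(\TS_\gamma^i),
\label{eq:balance}
\end{equation}
and it can be chosen so that $r\to r_i^*$ and $\nu\to\infty$ as $\gamma\to\infty$. Writing $v_i(\gamma)=v(\TS_\gamma^i)$, we have
\begin{equation}
V_i(\gamma)\le v_i(\gamma).
\label{eq:upper}
\end{equation}
Equality holds if and only if $\ccJ_i(\TS_\gamma^i)=v_i(\gamma)$. In that case $\TS_\gamma^i$ is the only solution of \eqref{eq:prob}, up to $\Pro_\infty$-null sets.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The proof also identifies $v_1(\gamma)$ as a Bayesian value. If $p\to0$ and $\pi/p$ tends to the head start $r$ of $\TS_\gamma^1$, then $\ccJ(T,\pi,p)$ tends to $(rb_{-1}(T)+B_1(T))/(r+N_1(T))$. The maximum of this ratio over $\gamma\le\Exp_\infty[T]<\infty$ is $v_1(\gamma)$. Equality in \eqref{eq:upper} for $i=1$ therefore says that the degenerate uniform prior is least favorable, as it is for $c=0$.

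\section{Exact optimality for short windows}
We can now solve the two max-min problems on one side of the critical value.

\begin{theorem}\label{th:pos}
Assume (A1) and (A2). Suppose that $i=1$ and $c^2\Exp_\infty[\ell_1^2]\le1$, or that $i=2$ and $c^2\Exp_\infty[\ell_1^2]<1$. Then there is $\gamma_0<\infty$ such that, for every $\gamma\ge\gamma_0$, the test $\TS_\gamma^i$ is the unique solution of \eqref{eq:prob} and $V_i(\gamma)=v_i(\gamma)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

The conclusion is exact optimality among all stopping times, at each $\gamma\ge\gamma_0$. No shape condition, such as log-concavity, is placed on the law of the likelihood ratio. Note also that the randomization at time 0, which the solution in \cite{M} uses for $c=0$, is absent here.

\medskip
\textsc{Example}: Let the mean of Gaussian observations with unit variance change from 0 to $\mu>0$. Assumptions (A1) and (A2) hold for every $c$, and \eqref{eq:kappa} gives $c=e^{-\kappa\mu^2/2}$. Theorem~\ref{th:pos} solves the first problem, for large $\gamma$, whenever
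$$
\Exp[M]\le\frac{1}{1-e^{-\mu^2/2}}.
$$
For $\mu=1$, $0.5$ and $0.25$ this allows average windows of about 2.5, 8.5 and 32.5 samples. At the boundary $\kappa=1$ the function $\phi$ is linear, with $\Exp_\infty[R_\infty]=1/(1-c)$ and $\tE[U]=1/(c(1-c))$. The limiting head start is then $r_1^*=1/(c^2(1-c))$.

\section{Loss of optimality for long windows}
The next theorem shows that the condition in Theorem~\ref{th:pos} cannot be replaced by $\kappa\ge\kappa_0$ for any $\kappa_0<1$. This remains so if the head start and the threshold are retuned and randomization at time 0 is allowed.

\begin{theorem}\label{th:neg}
Consider either of the following situations.

a) $i=2$, and the model is any one that satisfies (A1), (A2) and $c^2\Exp_\infty[\ell_1^2]>1$.

b) $i=1$, and the model is that of the Example with $c=e^{-\kappa\mu^2/2}$, where $\kappa\in(0,1)$ is arbitrary and $\mu>0$ is sufficiently small, depending on $\kappa$.

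\noindent Then the following statements hold.

i) $V_i(\gamma)<v_i(\gamma)$ for all sufficiently large $\gamma$.

ii) For these $\gamma$, no rule that randomizes between stopping at 0 and using a test $\TS(r,\nu)$ solves \eqref{eq:prob}, whatever $r\ge0$, $\nu>0$ and the randomization probability.

iii) $\limsup_{\gamma\to\infty}\ccJ_i(\TS_\gamma^i)/V_i(\gamma)<1$. On the other hand, for any sufficiently large fixed $r$, the test $\TS(r,\nu)$ with false alarm period $\gamma$ has $\ccJ_i\ge(1-O(1/\gamma))\,v_i(\gamma)$.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For the second problem the change of behavior is thus abrupt. For large $\gamma$, the design \eqref{eq:balance} is exactly optimum when $\kappa>1$, and loses a non-vanishing fraction of the optimum detection probability when $\kappa<1$. A larger head start recovers almost all of this loss, but never the whole of it.

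\medskip
\textsc{Remark}: Several points are left open. Our argument gives no explicit value of $\gamma_0$ and does not cover small $\gamma$. The case $i=2$, $\kappa=1$ is undecided. For $i=1$ and $\kappa<1$ we prove failure only in the Gaussian models of case b). Finally, we do not identify the optimum rule in the situations of Theorem~\ref{th:neg}.

\appendix
\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\textsc{Proof of Theorem \ref{th:sign}.}
Let $U_t=c^{-1}\sum_{n=0}^{t-1}\Lambda_n^{-1}$. Then
\begin{equation}
R_t=\Lambda_t(R_0+U_t),\qquad U=U_t+\Lambda_t^{-1}U',
\label{eq:split}
\end{equation}
where, under $\tP$, the variable $U'$ is independent of $\ccF_t$ and distributed as $U$. Since $d\tP=\Lambda_t^{1+\kappa}d\Pro_\infty$ on $\ccF_t$,
$$
\Exp_\infty[\phi(R_t)|R_0=x]=\tE\big[\Lambda_t^{-1-\kappa}\big(\Lambda_t(x+U_t)+U'\big)^\kappa\big]=\tE[\Lambda_t^{-1}(x+U)^\kappa].
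$$
This is strictly increasing in $x$, and by stationarity its average over the law of $R_\infty$ is $\bar\phi$. Consequently
\begin{equation}
\alpha_t(x)=\tE[\Lambda_t^{-1}h_x(U)],\qquad h_x(u)=(x+u)^\kappa-\Exp_\infty[(R_\infty+u)^\kappa].
\label{eq:alpha}
\end{equation}
For $x>0$ and $u\ge0$ we factor
$$
h_x(u)=(x+u)^{\kappa-1}\psi_x(u),\qquad
\psi_x(u)=\kappa\,\Exp_\infty\bigg[\int_{R_\infty}^x\Big(\frac{y+u}{x+u}\Big)^{\kappa-1}dy\bigg].
$$
The ratio $(y+u)/(x+u)$ increases in $u$ when $y<x$. It decreases when $y>x$, and there the integral has negative orientation. As $R_\infty$ is not constant, $\psi_x$ is strictly increasing if $\kappa>1$, constant if $\kappa=1$, and strictly decreasing if $\kappa<1$. It is also bounded, since $\psi_x(0)$ is finite and $\psi_x(\infty)=\kappa(x-\Exp_\infty[R_\infty])$.

Hence $U|h_x(U)|$ is at most a constant times $(x+U)^\kappa$, which is integrable. Summing \eqref{eq:alpha} gives $\sum_t|\alpha_t(x)|<\infty$ and
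\begin{equation}
F_x(1)=c\,\tE[Uh_x(U)].
\label{eq:F1}
\end{equation}

Now take $x=r_2^*$ and write $\psi=\psi_x$. Let $\hat\Pro$ have density $(x+U)^{\kappa-1}/Z$ with respect to $\tP$, where $Z$ is the normalizing constant. Under $\hat\Pro$ the variables $U$ and $\Lambda_t^{-1}\le cU$ are integrable, and $\psi(U)$ has mean zero because $\alpha_0(x)=0$. With covariances taken under $\hat\Pro$, we obtain
$$
\alpha_t(x)=Z\,\mathrm{Cov}\big(\Lambda_t^{-1},\psi(U)\big),\qquad F_x(1)=cZ\,\mathrm{Cov}\big(U,\psi(U)\big).
$$
If $\kappa<1$, the second covariance is negative, because $\psi$ is strictly decreasing and $U$ is not constant. This proves ii). If $\kappa=1$, all the covariances vanish.

Let $\kappa>1$ and $t\ge1$. We use the FKG inequality in the following form \cite{KR}. If a probability has a density $w$ with respect to a product measure on $(0,\infty)^n$, and $w(y\vee y')w(y\wedge y')\ge w(y)w(y')$ for all $y,y'$, then any two coordinatewise nondecreasing functions have nonnegative covariance, provided it exists.

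Put $Y_k=1/(c\ell_k)$ for $k\le t$ and $Y_{t+1}=U'$. These variables are independent under $\tP$, and $x+U=\Psi(Y_1,\ldots,Y_{t+1})$ with
$$
\Psi(y)=x+c^{-1}\sum_{n=0}^{t-1}y_1\cdots y_n+y_1\cdots y_{t+1}.
$$
For $k<l$, every monomial that contains $y_l$ also contains $y_k$. So $\Psi=A_0+A_1y_k+A_2y_ky_l$, with nonnegative coefficients that do not involve $y_k$ or $y_l$, and
$$
\frac{\partial^2\log\Psi}{\partial y_k\partial y_l}=\frac{A_0A_2}{\Psi^2}\ge0.
$$
Since $\kappa>1$, the density $\Psi^{\kappa-1}/Z$ satisfies the FKG condition. Both $\Lambda_t^{-1}=Y_1\cdots Y_t$ and $\psi(U)$ are nondecreasing in every coordinate, so $\alpha_t(x)\ge0$.

For $t=1$, the same condition says that the conditional laws of $Y_2$ given $Y_1=y$, under $\hat\Pro$, have a monotone likelihood ratio. They therefore increase stochastically with $y$. As $\psi(U)=\psi(c^{-1}+Y_1Y_2)$ is strictly increasing in each variable, its conditional mean given $Y_1=y$ is strictly increasing in $y$. Its covariance with the non-constant variable $Y_1$ is thus positive, that is, $\alpha_1(x)>0$.\qed

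\bigskip
\textsc{Proof of Theorem \ref{th:limit}.}
Write $\beta_\nu(y)=b_0(\TS(y,\nu))$.

\emph{Step 1: the limit of $\beta_\nu$.}
Under $\tP$ the random walk $\log\Lambda_t$ has non-arithmetic steps. Their mean is the derivative of $\Exp_\infty[(c\ell_1)^s]$ at $s=1+\kappa$, which is positive and finite by (A2). By the renewal theorem \cite[Chapter VIII]{Sie}, the overshoot of such a walk over a level tending to infinity converges in law to a variable $\chi\ge0$ with a continuous distribution. Let $\zeta=\Exp[e^{-\kappa\chi}]$, $C=c/\zeta$ and $\phi_\nu=C\nu^\kappa\beta_\nu$. We claim that
\begin{equation}
0\le\phi_\nu\le\phi/\zeta,\qquad \phi_\nu\to\phi\quad\text{locally uniformly as }\nu\to\infty.
\label{eq:phinu}
\end{equation}
For $\TS=\TS(y,\nu)$, a change of measure gives $c\beta_\nu(y)=\Exp_0[c^{\TS}]=\Exp_\infty[\Lambda_\TS]=\tE[\Lambda_\TS^{-\kappa}]$. By \eqref{eq:split},
$$
\nu^\kappa\Lambda_\TS^{-\kappa}=(y+U_\TS)^\kappa(\nu/R_\TS)^\kappa\le(y+U)^\kappa,
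$$
which proves the bound.

For the limit, fix $n\ge1$ and $\epsilon>0$. Let $\sigma$ and $\sigma'$ be the first times $t>n$ at which $\Lambda_t(y+U_n)$ reaches $\nu$ and $\nu e^{-\epsilon}$, respectively. Applying the renewal theorem conditionally on $\ccF_n$, we get, as $\nu\to\infty$,
$$
\tE[\nu^\kappa\Lambda_\sigma^{-\kappa}]\to\zeta\,\tE[(y+U_n)^\kappa],\qquad \tP(\sigma'\ne\sigma)\to\Pro(\chi<\epsilon).
$$
If $\TS>n$ and $y+U\le e^\epsilon(y+U_n)$, then $\sigma'\le\TS\le\sigma$. Therefore
$$
\limsup_{\nu\to\infty}\tP(\TS\ne\sigma)\le\tP\big(y+U>e^\epsilon(y+U_n)\big)+\Pro(\chi<\epsilon).
$$
Both $\nu^\kappa\Lambda_\TS^{-\kappa}$ and $\nu^\kappa\Lambda_\sigma^{-\kappa}$ are bounded by the integrable variable $(y+U)^\kappa$. Letting $n\to\infty$ and then $\epsilon\to0$ gives $\phi_\nu(y)\to\phi(y)$. The convergence is locally uniform because each $\phi_\nu$ is nondecreasing and $\phi$ is continuous.

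\emph{Step 2: a regeneration formula.}
Let $K$ be the transition kernel of $\{R_t\}$ under $\Pro_\infty$, and let $K_j$ be its restriction to transitions into $[0,\nu_j)$. By the Markov property, $b_t(\TS_j)=\Exp_\infty[\beta_{\nu_j}(R_t)\ind{\TS_j>t}]$, so
\begin{equation}
C_jB_z(\TS_j)=\sum_{t\ge0}z^tK_j^t\phi_{\nu_j}(x_j),\qquad N_z(\TS_j)=\sum_{t\ge0}z^tK_j^t1(x_j).
\label{eq:BN}
\end{equation}
We split these kernels in the manner of Nummelin \cite{Num}. Since $\Exp_\infty[(c\ell_1)^\kappa]<1$, there are $\rho<1$ and $L>\sup_jx_j$ with
$$
(1+cy)^\kappa\Exp_\infty[\ell_1^\kappa]+1\le\rho y^\kappa\quad\text{for }y>L.
$$
By (A1), the density of $K(y,\cdot)$ is at least some $\delta>0$ on $[1,2]$, for all $y\le L$. Let $\sm$ be the uniform law on $[1,2]$ and $d(y)=\delta\ind{y\le L}$. Assuming, as we may, that $\nu_j>2$, define
$$
Qf=Kf-d\,\sm(f),\qquad Q_jf=K_jf-d\,\sm(f).
$$
These kernels satisfy $0\le Q_j\le Q$. Take $W(y)=y^\kappa+D$ with $D$ large. Then $QW(y)\le\rho y^\kappa+D-1$ for $y>L$, while for $y\le L$
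$$
QW(y)\le(1+cL)^\kappa\Exp_\infty[\ell_1^\kappa]+(1-\delta)D\le D-1.
$$
Hence $QW\le\theta W$ with $\theta=\max\{\rho,1-1/D\}<1$. It also follows that $K^tW\le W+\text{const}$, uniformly in $t$.

For $f$ with $|f|/W$ bounded, put $G_jf=\sum_tz^tQ_j^tf$ and $\Phi=\sum_tz^tK_j^tf$. The latter series converges for $0\le z\le1$, because $K_j1\le\Pro_\infty(\ell_1<\nu_j)<1$ and $f$ is bounded on $[0,\nu_j)$. Iterating the identity $\Phi=f+z\,\sm(\Phi)d+zQ_j\Phi$ gives
$$
\Phi=G_jf+z\,\sm(\Phi)\,G_jd.
$$
Integration with respect to $\sm$ yields $q_j(z)\,\sm(\Phi)=\sm(G_jf)$, where $q_j(z)=1-z\,\sm(G_jd)$. The choice $f=1$ shows that $q_j>0$ on $[0,1]$. Eliminating $\sm(\Phi)$, we arrive at
\begin{equation}
H_j[f](z):=q_j(z)\sum_{t\ge0}z^tK_j^tf(x_j)=q_j(z)\,G_jf(x_j)+z\,\sm(G_jf)\,G_jd(x_j).
\label{eq:H}
\end{equation}

For $z<1$ the same computation applies with $K,Q,x$ in place of $K_j,Q_j,x_j$. Call the resulting objects $G$, $q$ and $H[f]$. The right side of \eqref{eq:H} extends $H_j[f]$ and $H[f]$ analytically to the disc $|z|<1/\theta$. Since $K1=1$, the choice $f=1$ now gives $q(z)=(1-z)\,\sm(G1)$. Using also $Gd(x)\ge d(x)=\delta$, we have
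\begin{equation}
q>0\text{ on }[0,1),\quad q(0)=1,\quad q(1)=0,\quad q'(1)<0,\quad H[1](1)>0.
\label{eq:q}
\end{equation}

\emph{Step 3: passage to the limit.}
Let $(f_j,f)$ be any of the pairs $(1,1)$, $(d,d)$, $(\phi_{\nu_j},\phi)$. By \eqref{eq:phinu}, $|Q_j^tf_j|\le\text{const}\cdot\theta^tW$ uniformly in $j$ and $t$. Induction and dominated convergence show that $Q_j^tf_j\to Q^tf$ pointwise.

We also have $Q_j^tf_j(x_j)\to Q^tf(x)$. For $t=0$ this follows from \eqref{eq:phinu} and $d(x_j)=d(x)$. For $t\ge1$ we use in addition that $\int W\,d|K(x_j,\cdot)-K(x,\cdot)|\to0$. This holds by Scheff\'e's lemma, since the transition density and $KW$ are continuous.

Consequently $q_j\to q$ and $H_j[f_j]\to H[f]$ locally uniformly in the disc $|z|<1/\theta$. In particular the derivatives converge uniformly on $[0,1]$.

The first limit in i) follows from \eqref{eq:phinu}. For the second, \eqref{eq:BN}, \eqref{eq:H} and \eqref{eq:q} give
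$$
C_jv(\TS_j)=\frac{H_j[\phi_{\nu_j}](1)}{H_j[1](1)}\to\frac{H[\phi](1)}{H[1](1)}=\lim_{z\uparrow1}(1-z)\sum_{t\ge0}z^tK^t\phi(x)=\bar\phi,
$$
where the last equality holds because $\alpha_t(x)\to0$. It follows that
$$
\Gamma_j(z):=q_j(z)\,C_j\big\{B_z(\TS_j)-v(\TS_j)N_z(\TS_j)\big\}\to\Gamma(z):=q(z)F_x(z)
$$
uniformly on $[0,1]$, together with the first derivatives. For $z<1$ we have $q_j(z)\to q(z)>0$ and $N_z(\TS_j)\to1/(1-z)$, which proves ii).

Under the hypotheses of iii), $\Gamma>0$ on $(0,1)$ and $\Gamma'(1)=q'(1)F_x(1)<0$. By the definition of $v$, we have $\Gamma_j(1)=0$ for every $j$. For large $j$ the function $\Gamma_j$ is decreasing on a fixed interval $[1-\epsilon,1]$, and is therefore nonnegative there.

If $\alpha_0(x)>0$, then $\Gamma(0)>0$, and uniform convergence covers the rest of $[0,1]$. In the other case $\Gamma_j(0)=0$ for every $j$, so $\alpha_0(x)=0$ and $\Gamma'(0)=\alpha_1(x)>0$. For large $j$ the function $\Gamma_j$ is then increasing, hence nonnegative, on a fixed interval $[0,\epsilon']$, and uniform convergence covers $[\epsilon',1-\epsilon]$.

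In both cases $B_z(\TS_j)\ge v(\TS_j)N_z(\TS_j)$ on $[0,1]$ for large $j$, with equality at $z=1$. By \eqref{eq:J} this proves iii).\qed

\bigskip
\textsc{Proof of Theorem \ref{th:bound}.}

\emph{Step 1: existence.}
For given $(r,\nu)$, almost surely $R_t\ne\nu$ for all $t>0$, so that $\TS(r,\nu)$ is constant in a random neighborhood of $(r,\nu)$. We also have $b_t\le\Pro_\infty(\TS>t)\le\Pro_\infty(\ell_1<\nu)^t$. Hence $b_0$, $B_1$ and $N_1$ are continuous in $(r,\nu)$.

The mean $N_1$ is nonincreasing in $r$ and increases strictly from 1 to $\infty$ with $\nu$. For $\gamma>1$ the equation $N_1=\gamma$ thus has a unique solution $\nu(r,\gamma)$. It is continuous in $r$, and $\nu(r,\gamma)\ge\nu(0,\gamma)\to\infty$ as $\gamma\to\infty$.

With this threshold and a fixed $r>0$, Theorem~\ref{th:limit}\,i) gives $C\nu^\kappa(a_ib_0-v)\to a_i\phi(r)-\bar\phi$. The limit changes sign at $r_i^*$. So every neighborhood of $r_i^*$ contains a root of $a_ib_0=v$ once $\gamma$ is large. We select a root nearest to $r_i^*$.

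\emph{Step 2: an optimal stopping identity.}
Let $R_0=r$ and $\Exp_\infty[T]<\infty$. Since $R_n=r\Lambda_n+\sum_{t=0}^{n-1}c^{n-t-1}\ell_{t+1}\cdots\ell_n$, a change of measure gives
\begin{equation}
\Exp_\infty[R_T]=rb_{-1}(T)+B_1(T).
\label{eq:RT}
\end{equation}
The conditional mean of $R_{n+1}-R_n$ is $1-(1-c)R_n$. Optional sampling at $\min\{T,k\}$ shows that $(1-c)\Exp_\infty[\sum_{n<T}R_n]\le r+\Exp_\infty[T]$. In particular $\Exp_\infty[R_k\ind{T>k}]\to0$. Letting $k\to\infty$, we find for any real $\lambda$
\begin{equation}
\Exp_\infty[R_T-\lambda T]=r+\Exp_\infty\Big[\sum_{n<T}g(R_n)\Big],\qquad g(y)=1-\lambda-(1-c)y.
\label{eq:g}
\end{equation}

Fix $\nu$ and define the finite function
$$
u(y)=\sup_{1\le T\le\TS(y,\nu)}\Exp_\infty\Big[\sum_{n<T}g(R_n)\,\Big|\,R_0=y\Big].
$$
Lowering $y$ lowers every $R_n$ and enlarges the set of admissible $T$, so $u$ is strictly decreasing. The number $u(\nu)$ is Lipschitz in $\lambda$ and tends to $\mp\infty$ as $\lambda\to\pm\infty$. Choose $\lambda$ so that $u(\nu)=0$. Then $u^+$ is bounded and vanishes on $[\nu,\infty)$, and the dynamic programming equation reads $u=g+Ku^+$. Equivalently, $g=u^+-Ku^+-u^-$.

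Substituting this in \eqref{eq:g}, and using \eqref{eq:RT} and optional sampling, we obtain for every $T\ge0$ with finite mean
\begin{equation}
rb_{-1}(T)+B_1(T)-\lambda N_1(T)+\Delta(T)=r+u^+(r),
\label{eq:ident}
\end{equation}
where
$$
\Delta(T)=\Exp_\infty\Big[u^+(R_T)+\sum_{n<T}u^-(R_n)\Big]\ge0.
$$
If $r<\nu$, then $\Delta(\TS(r,\nu))=0$.

\emph{Step 3: the bound.}
Take $(r,\nu)$ to be the parameters of $\TS=\TS_\gamma^i$, and write $v=v_i(\gamma)$ and $r'=rc/a_i$. By \eqref{eq:balance}, $rb_{-1}(\TS)=r'v$. Identity \eqref{eq:ident} for $T=\TS$ gives
\begin{equation}
r'v+(v-\lambda)\gamma=r+u^+(r).
\label{eq:atS}
\end{equation}
Since $r'v\le r$ and $u(r)>0$, we have $v>\lambda$.

Let $\Exp_\infty[T]\ge\gamma$. We make two reductions. First, if $i=2$ and $\Pro(T=0)>0$, we condition the initial randomization on $\{T>0\}$. This preserves $\ccJ_2$ and makes the mean larger than $\gamma$.

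Second, if $\Exp_\infty[T]=\infty$, we replace $T$ by $T'=\min\{T,\Theta\}$, where $\Theta$ is an independent variable with $\Pro(\Theta>t)=y^t$, $t\ge0$. Then
$$
N_z(T')=N_{yz}(T),\qquad B_z(T')\ge B_{yz}(T),\qquad b_{-1}(T')\ge b_{-1}(T).
$$
Hence $\ccJ_i(T')\ge\ccJ_i(T)$, and $\gamma<\Exp_\infty[T']<\infty$ for $y<1$ close to 1.

After these reductions, \eqref{eq:J} shows that
$$
\ccJ_i(T)\le\bar J(T):=\frac{rb_{-1}(T)+B_1(T)}{r'+N_1(T)}.
$$
Subtracting \eqref{eq:atS} from \eqref{eq:ident} yields
\begin{equation}
\big(\bar J(T)-v\big)(r'+\gamma)+\big(\bar J(T)-\lambda\big)\big(N_1(T)-\gamma\big)+\Delta(T)=0.
\label{eq:key}
\end{equation}
If $\bar J(T)>v$, the first term is positive and the other two are nonnegative, which is impossible. This proves \eqref{eq:upper}.

\emph{Step 4: the case of equality.}
If $\ccJ_i(\TS)=v$, equality in \eqref{eq:upper} is clear. Conversely, let $T_k$ be feasible rules, reduced as above, with $\ccJ_i(T_k)\to v$. Then $\bar J(T_k)\to v>\lambda$, and \eqref{eq:key} forces $\Delta(T_k)\to0$.

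On $\{T_k\ne\TS\}$ the variable inside the expectation that defines $\Delta(T_k)$ is at least $\min_{0\le n\le\TS}|u(R_n)|$. This minimum is almost surely positive and does not depend on $k$. Hence $\Pro_\infty(T_k\ne\TS)\to0$. By absolute continuity on $\ccF_n$, we get $\Pro_t(T_k=n)\to\Pro_t(\TS=n)$ for all $t$ and $n$. Dominated convergence now shows that $b_{-1}(T_k)$, $B_z(T_k)$ and $N_z(T_k)$ converge to their values at $\TS$, for each $z<1$. By \eqref{eq:J}, $\ccJ_i(\TS)\ge v$.

Finally, let $T$ be feasible with $\ccJ_i(T)=v$. By \eqref{eq:key}, its reduced version has mean exactly $\gamma$ and $\Delta=0$. Either reduction would have produced a mean larger than $\gamma$, so neither was applied. Thus $\Delta(T)=0$, and $T=\TS$ almost surely.\qed

\bigskip
\textsc{Proof of Theorem \ref{th:pos}.}
By Theorem~\ref{th:bound}, it is enough to show that $\ccJ_i(\TS_\gamma^i)=v_i(\gamma)$ eventually along any sequence $\gamma\to\infty$. We apply Theorem~\ref{th:limit}\,iii) with $x=r_i^*$.

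Let $i=1$ and $\kappa\ge1$. Theorem~\ref{th:sign} gives $\alpha_t(r_1^*)>\alpha_t(r_2^*)\ge0$ for all $t\ge0$. Thus $F_x>0$ on $[0,1]$ and the first alternative in iii) holds. Therefore $\ccJ_2(\TS_\gamma^1)=v_1(\gamma)$ eventually. Since $b_{-1}(\TS_\gamma^1)=v_1(\gamma)$ by \eqref{eq:balance}, the same is true of $\ccJ_1(\TS_\gamma^1)$.

Let $i=2$ and $\kappa>1$. Theorem~\ref{th:sign} gives $F_x(z)\ge z\alpha_1(x)>0$ on $(0,1]$, and $b_0(\TS_\gamma^2)=v(\TS_\gamma^2)$ by \eqref{eq:balance}. The second alternative in iii) holds, and the conclusion follows.\qed

\bigskip
\textsc{Proof of Theorem \ref{th:neg}.}
We first verify that in both situations
\begin{equation}
F_{r_i^*}(1)<0,
\label{eq:neg}
\end{equation}
and then deduce the three statements from this inequality alone.

\emph{Proof of \eqref{eq:neg}.}
In case a) this is Theorem~\ref{th:sign}\,ii). In case b), fix $\kappa\in(0,1)$ and let $\mu\to0$. The law of $\log(c\ell_1)$ under $\Pro_\infty$ and the law of $-\log(c\ell_1)$ under $\tP$ are both Gaussian, with mean $-(1+\kappa)\mu^2/2$ and variance $\mu^2$. Let $\mathcal E,\mathcal E'$ be independent copies of the process $\exp\{\mathcal B(s)-(1+\kappa)s/2\}$, where $\mathcal B$ is a standard Brownian motion. Then $\mu^2R_\infty$ and $\mu^2U$ have the laws of
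$$
X_\mu=c^{-1}\mu^2\sum_{t\ge1}\mathcal E(t\mu^2),\qquad Y_\mu=c^{-1}\mu^2\sum_{t\ge0}\mathcal E'(t\mu^2).
$$

For $\mu\le1$ we have $X_\mu\le\bar X:=4\sum_{n\ge0}\sup_{[n,n+1]}\mathcal E$. This bound is integrable, because the mean of the $n$th term is a constant times $e^{-\kappa n/2}$. Likewise $Y_\mu\le\bar Y$, where $\bar Y$ is an independent copy of $\bar X$. The Riemann sums converge almost surely to the non-constant variables $X=\int_0^\infty\mathcal E$ and $Y=\int_0^\infty\mathcal E'$.

By \eqref{eq:rstar}, the number $\varrho_\mu=\mu^2r_1^*$ solves $c\,\Exp[(\varrho_\mu+Y_\mu)^\kappa]=\Exp[(X_\mu+Y_\mu)^\kappa]$. Since $c\to1$, dominated convergence and strict monotonicity show that $\varrho_\mu$ tends to the root $\varrho>0$ of
\begin{equation}
\Exp[(\varrho+Y)^\kappa]=\Exp[(X+Y)^\kappa].
\label{eq:varrho}
\end{equation}
From \eqref{eq:F1},
$$
c^{-1}\mu^{2+2\kappa}F_{r_1^*}(1)=\Exp\big[Y_\mu\{(\varrho_\mu+Y_\mu)^\kappa-(X_\mu+Y_\mu)^\kappa\}\big].
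$$
By the mean value theorem, the integrand is at most $\bar Y^\kappa(\varrho_\mu+\bar X)$ in absolute value. The right side therefore tends to $\Exp[Y\{(\varrho+Y)^\kappa-(X+Y)^\kappa\}]$.

We now repeat the covariance argument for Theorem~\ref{th:sign}\,ii), with $(X,Y,\varrho)$ in place of $(R_\infty,U,r_2^*)$ and with \eqref{eq:varrho} in place of $\alpha_0=0$. It exhibits the limit as a positive multiple of the covariance, under an equivalent measure, of $Y$ with a bounded strictly decreasing function of $Y$. The limit is thus negative, and \eqref{eq:neg} holds for small $\mu$.

\emph{Proof of i).}
By \eqref{eq:neg} and continuity, $F_{r_i^*}(z)<0$ for some $z<1$. Theorem~\ref{th:limit}\,ii) and \eqref{eq:J} give
\begin{equation}
\limsup_{\gamma\to\infty}\ccJ_i(\TS_\gamma^i)/v_i(\gamma)<1.
\label{eq:loss}
\end{equation}
The condition for equality in Theorem~\ref{th:bound} then fails for large $\gamma$.

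\emph{Proof of ii).}
Fix $\gamma$ with $V:=V_i(\gamma)<v:=v_i(\gamma)$. Suppose that an optimum rule $T^\circ$ stops at 0 with some probability, necessarily less than 1, and otherwise uses $\TS(r,\nu)$. To each $T$ with finite mean we attach the point
$$
\big(z\mapsto B_z(T)-VN_z(T),~~N_1(T)-\gamma,~~b_{-1}(T)-V\big)\in C[0,1]\times\mathbb R\times\mathbb R,
$$
omitting the last coordinate when $i=2$. These points form a convex set, since rules can be mixed at time 0. None of them is strictly positive in all coordinates, for that would give a feasible rule with $\ccJ_i>V$.

Separate this set from the open cone of strictly positive points. We obtain a finite measure $\omega\ge0$ on $[0,1]$ and numbers $\eta,w\ge0$, not all three zero and with $w=0$ when $i=2$, such that
\begin{equation}
\mathcal L(T):=\int\big(B_z(T)-VN_z(T)\big)\,\omega(dz)+\eta\big(N_1(T)-\gamma\big)+w\big(b_{-1}(T)-V\big)\le0
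\label{eq:L}
\end{equation}
for all $T$ with finite mean. At $T^\circ$ each term is nonnegative, so $T^\circ$ maximizes $\mathcal L$. Moreover $\omega\ne0$. Otherwise rules with a large mean would force $\eta=0$, and then $T=0$ would force $w=0$, because $V<1$.

Let $w_t=\int z^t\omega(dz)$, so that $w_0>0$, and define $X_0=w$ and $X_t=(w_{t-1}+cX_{t-1})\ell_t$. As in \eqref{eq:RT},
$$
\mathcal L(T)=\Exp_\infty\Big[X_T-\sum_{t<T}(Vw_t-\eta)\Big]-\eta\gamma-wV.
$$
Consider the decision at time 3 when $X_3=y$. Instead of stopping, we may continue with a rule $\sigma\ge1$ of finite mean, applied to the subsequent observations. The expected gain from doing so is an affine function of $y$ that depends only on $\sigma$, and its slope is $\Exp_0[c^\sigma]-1<0$. Let $y_*\in(-\infty,\infty]$ be the supremum of the real $y$ at which some $\sigma$ has a positive gain. If $y<y_*$, a single $\sigma$ has a positive gain on all of $(-\infty,y]$. If $y>y_*$, every $\sigma$ has a negative gain at $y$. Hence, almost surely on $\{T^\circ\ge3\}$, the maximizer $T^\circ$ stops when $X_3>y_*$ and continues when $X_3<y_*$.

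On the same event, $T^\circ$ stops exactly when $(1+cR_2)\ell_3\ge\nu$, whereas $X_3=(w_2+cX_2)\ell_3$. Since $\ell_3$ has a positive density on $(0,\infty)$, we conclude that $0<y_*<\infty$ and
$$
w_2+cX_2=\frac{y_*}{\nu}(1+cR_2)
$$
for almost every $(\ell_1,\ell_2)$ in the nonempty open set $\{R_1<\nu,\,R_2<\nu\}$. Written out, this is
$$
w_2+cw_1\ell_2+c^2(w_0+cw)\ell_1\ell_2=\frac{y_*}{\nu}\big\{1+c\ell_2+c^2(1+cr)\ell_1\ell_2\big\}.
$$
Comparing coefficients gives $w_1=w_2>0$. Then $\int z(1-z)\,\omega(dz)=0$, so $\omega$ is carried by $\{0,1\}$, and $\omega(\{1\})=w_1>0$.

We evaluate \eqref{eq:L} at $\TS_\gamma^i$:
$$
\mathcal L(\TS_\gamma^i)=\omega(\{0\})\big(b_0(\TS_\gamma^i)-V\big)+w_1\gamma(v-V)+w\big(b_{-1}(\TS_\gamma^i)-V\big).
$$
By \eqref{eq:balance}, $b_0(\TS_\gamma^i)\ge v>V$. The last term equals $w(v-V)$ when $i=1$ and vanishes when $i=2$. Thus $\mathcal L(\TS_\gamma^i)>0$, contradicting \eqref{eq:L}.

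\emph{Proof of iii).}
For $r\ge r_i^*$ and $z\in[0,1]$, the monotonicity of $\alpha_t$ gives
$$
F_r(z)\ge\phi(r)-\bar\phi-\sum_{t\ge1}|\alpha_t(r_i^*)|.
$$
Fix any $r$ so large that the right side is positive and $c\phi(r)>\bar\phi$, and let $\TS'=\TS(r,\nu(r,\gamma))$. By Theorem~\ref{th:limit}\,i), $b_{-1}(\TS')/v(\TS')\to c\phi(r)/\bar\phi>1$. Together with Theorem~\ref{th:limit}\,iii), this shows that $\ccJ_1(\TS')=\ccJ_2(\TS')=v(\TS')$ for large $\gamma$.

Apply \eqref{eq:ident}, with the parameters of $\TS'$, to the two rules $\TS_\gamma^i$ and $\TS'$. Both have mean $\gamma$, and $\Delta(\TS')=0$ for large $\gamma$. Hence
$$
\gamma\,v_i(\gamma)\le rb_{-1}(\TS')+\gamma\,v(\TS')=\big(\gamma+O(1)\big)\,v(\TS').
$$
Therefore $V_i(\gamma)\ge\ccJ_i(\TS')\ge(1-O(1/\gamma))\,v_i(\gamma)$. This is the second assertion of iii), and combining it with \eqref{eq:loss} gives the first.\qed

\end{document}
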